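# Which Downstream Tasks Can a Soft Prompt Solve? A Sharp Analysis for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Xie and Ma showed that a soft prompt and a linear head can extract a linear classifier of the hidden-state posterior from a masked language model of a Hidden Markov Model (HMM). Their theorem needs linearly independent emissions on the relevant states. When states outnumber tokens, it therefore needs both a sparse task and zeros in the transition matrix. We remove the independence assumption for every ergodic HMM with an invertible transition matrix. Let $n$ be the number of states and $d\ge2$ the rank of the emission matrix. We show that 1) the task sparsity that one mask can guarantee is determined exactly by $d$ and the signs of the minors of the transition matrix; 2) for a random transition matrix, with probability $1-O(1/n)$, one mask and a prompt of length at most $3n$ solve every task, even with a two-token vocabulary; and 3) $\lceil (n-1)/(d-1)\rceil$ masks always suffice for every task, and this number is optimal in the worst case. For memory-augmented HMMs, we obtain recovery on all inputs with a linear head, under a weaker assumption than the one previously used for recovery on some inputs with an attention head.

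## 1 Introduction

A frozen language model can be adapted to a new task by training a few input embeddings and a small output head. Wei, Xie and Ma [WXM21] introduced a setting in which this can be analyzed exactly. Text comes from an HMM, the pretrained model computes the conditional distribution of a masked token, and the downstream label is the sign of a linear function $\mu$ of the posterior over the initial state.

Their head tuning result requires the emission matrix $W$ to have independent columns. Their prompt tuning result [WXM21, Theorem 3.6] instead requires a set of states $\mathcal H^\star$ that contains the support of $\mu$, indexes independent columns of $W$, and is a union of supports of columns of the transition matrix $A$. So $\mu$ can have at most $d=\operatorname{rank}W$ nonzero entries. If all transitions have positive probability, $\mathcal H^\star$ must be the whole state space, and the guarantee is the same as for head tuning.

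We show that prompt tuning is much stronger than this in the same model. The change is to put the soft tokens *between the mask and the input*. These tokens can reshape the linear function computed by the head, one transition at a time.

Our main result, Theorem 3.5, determines how far this goes for invertible $A$. We define an integer $\kappa(A,d)\ge d$ from the signs of the minors of $A$. For every $W$ of rank $d$, one mask solves every task with at most $\kappa(A,d)$ nonzero weights, and no larger number has this property. For random transitions, $\kappa(A,d)=n$ with high probability, so the restriction on the task disappears (Corollary 3.6).

Second, we let the head read several masks in one forward pass. With $\lceil (n-1)/(d-1)\rceil$ masks, a single random prompt works for all tasks and any given invertible $A$ (Theorem 3.7). Theorem 3.8 shows that this number of masks is optimal, that a linear prompt length can be necessary with one mask, and that invertibility cannot simply be dropped.

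Third, the same placement of the prompt improves the guarantee for memory-augmented HMMs, with no invertibility assumption (Theorem 4.2).

### 1.1 Related works

The closest work is [WXM21], from which we take the generative models, the tasks, and the interpretation of soft tokens as likelihood vectors. We know of no later weakening of its recovery conditions. Saunshi et al. [SMA21] study tasks that are assumed to be linear in token probabilities, and Lee et al. [LLSZ21] derive linear recovery from conditional independence and a rank condition. Liu et al. [LHRR22] ask when masked prediction identifies the parameters of an HMM. Using several tokens to compensate for a small vocabulary is familiar from the learning of overcomplete HMMs [SKLV17]. There the necessary rank comes from assumptions on the model, whereas in Theorem 3.7 the prompt creates it.

Trainable embeddings are placed around the mask in practice [HKM21]. The expressive power of prompts has been studied for transformer architectures [WCWH23, PTB24] and for Bayesian sequence predictors [G+25]. These works do not give recovery conditions for HMM posteriors.

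Our proofs use several classical ideas. Matrices whose minors of one order share a sign preserve families of sign patterns. This is the basis of total positivity [Sch30, Pin10] and of $k$-positive systems [AMG19]. Our balance condition is a version of Harary's balance for signed graphs [Har53], applied to minors. Lemma B.1 is closely related to Borevich's description of the groups containing all diagonal matrices [Bor76]. We prove it by the standard dimension argument for algebraic groups [Hum75, §7.5].

## 2 Formulations and notations

**Data distribution.** The hidden states $H_0,H_1,\ldots$ lie in $[n]$, and the tokens $X_1,X_2,\ldots$ lie in a finite set $\mathcal X$. The matrices $A=P[H_i\mid H_{i-1}]$ and $W=P[X_i\mid H_i]$ are column stochastic. Let $\pi_0=P[H_0]$ and $\pi_1=A\pi_0$. The embedding $e(z)\in[0,1]^n$ of a token $z$ is its row of $W$. The span $\mathcal E$ of the embeddings contains the all-ones vector $\mathbf 1$ and has dimension $d=\operatorname{rank}W$. We assume $d\ge2$, since otherwise the text is independent of the states.

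**Downstream tasks.** A vector $\mu\in\mathbb R^n$ defines the labels
$$F^\star(x)=\mathbb 1\big(\mu^\top P[H_0\mid X_{1:t}=x]\ge0\big).$$
The task is *$s$-sparse* if $|\operatorname{supp}\mu|\le s$.

**Pretrained model.** We use the message passing model of [WXM21, Appendix B]. Given embeddings $v_1,\dots,v_t\in[0,1]^n$, set
$$\alpha_1=\pi_1,\quad \alpha_{i+1}=A(v_i\odot\alpha_i),\qquad \beta_t=\mathbf 1,\quad \beta_{i-1}=A^\top(v_i\odot\beta_i).$$
The output at position $i$ is
$$\overline G_i(v)=\frac{W(\alpha_i\odot\beta_i)}{\langle\alpha_i,\beta_i\rangle},$$
or zero if the denominator vanishes. On token embeddings it equals $P[X_i\mid X_{-i}=x_{-i}]$.

**Prompt tuning.** A classifier consists of a prompt $u=(u_1,\dots,u_L)$ with $u_i\in[0,1]^n$, a nonempty set $I\subseteq[L]$ of *masks* at which $u_i=\mathbf 1$, and head weights $b_i\in\mathbb R^{|\mathcal X|}$ for $i\in I$. The prompt is prepended to the input. The prediction is 1 exactly when the score
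$$\sum_{i\in I}b_i^\top\overline G_i(u,e(x))$$
is nonnegative. The classifier *solves* the task if it predicts $F^\star(x)$ for every $x$ of positive probability, of every length.

The output $\overline G_i$ ignores the embedding at position $i$. Classifiers with one mask therefore include all linear heads on a single prompt position. The classifier of [WXM21, Theorem 3.6] is the case $L=2$, $I=\{2\}$.

**Notations.** We write $\odot$ for the entrywise product, $D_v$ for the diagonal matrix with diagonal $v$, and $\mathbf 1_S$ for the indicator vector of $S$. Inequalities between vectors or matrices are entrywise. The submatrix $A_{T,S}$ has rows $T$ and columns $S$, both in increasing order. The likelihood vector of an input is
$$\beta(x)=P[X_{1:t}=x\mid H_0]=A^\top D_{e(x_1)}\cdots A^\top D_{e(x_t)}\mathbf 1 .$$
By Bayes' rule, $F^\star(x)=\mathbb 1(\langle\mu\odot\pi_0,\beta(x)\rangle\ge0)$.

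## 3 Analysis for Hidden Markov Models

We keep the regularity condition of [WXM21]. In place of their non-degeneracy condition, we use one that involves neither $W$ nor $\mu$ and holds for almost every transition matrix.

**Assumption 3.1 (Regularity).** The chain is ergodic, meaning that $A^g>0$ for some $g\ge1$, and $\pi_0>0$.

**Assumption 3.2 (Invertibility).** The matrix $A$ is invertible.

Our starting point is that every classifier thresholds a linear function of $\beta(x)$.

**Proposition 3.3.** *For any HMM and any classifier, set $a_0=\pi_0$, $w_0=0$, and*
$$a_i=u_i\odot Aa_{i-1},\qquad w_i=u_i\odot Aw_{i-1}+\mathbb 1(i\in I)\,a_i\odot W^\top b_i. \tag{3.1}$$
*The score on $x$ is $\langle w_L,\beta(x)\rangle/\langle a_L,\beta(x)\rangle$. If the denominator vanishes, both the numerator and the score are zero. In particular, the classifier solves the task whenever $w_L=\mu\odot\pi_0$.*

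The proof is in Appendix A. Recursion (3.1) shows why placement matters. Tokens before a mask only rescale the entries of $W^\top b_i$ by nonnegative numbers. Tokens after it alternate rescaling with multiplication by $A$, which can create new sign patterns.

### 3.1 Exact guarantees for prompt tuning with one mask

The following property turns out to be the only obstacle to creating sign patterns.

**Definition 3.4.** The matrix $A$ is *$k$-balanced* if there are a sign $\eta\in\{\pm1\}$ and signs $\varepsilon(S)\in\{\pm1\}$, indexed by the $k$-subsets of $[n]$, such that
$$\eta\,\varepsilon(T)\,\varepsilon(S)\det A_{T,S}\ge0\qquad\text{for all } k\text{-subsets } S,T.$$
Let $\kappa(A,d)$ be the least $k\ge d$ for which $A$ is $k$-balanced.

Every $A$ is $n$-balanced, so $d\le\kappa(A,d)\le n$. Two principal $k\times k$ minors of opposite signs are enough to rule out $k$-balance.

**Theorem 3.5.** *Suppose that $A$ and $\pi_0$ satisfy Assumptions 3.1 and 3.2. Let $2\le d\le n$ and $\kappa=\kappa(A,d)$.*

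*(a) For every emission matrix of rank $d$, every $\kappa$-sparse task is solved by a classifier with one mask. The prompt length can be taken to be at most $(2n^2+1)(\kappa-d+1)$, and at most $3(\kappa-d+1)$ if no minor of $A$ vanishes.*

*(b) If $\kappa<n$, there are an emission matrix of rank $d$ and a $(\kappa+1)$-sparse task that no classifier with one mask solves, whatever the prompt length.*

Every task covered by [WXM21, Theorems 3.3 and 3.6] is $d$-sparse. For invertible $A$, part (a) thus covers all of those tasks, without requiring independent emissions on the support or zeros in $A$. Typically it covers every task.

**Corollary 3.6.** *Let $n\ge4$, and draw the columns of $A$ independently from any common density on the probability simplex. With probability at least $1-2/n-n2^{2-n/2}$, the following holds simultaneously for all $\pi_0>0$, all $W$ of rank at least two, and all $\mu\in\mathbb R^n$: the task is solved with one mask and a prompt of length at most $3(n-1)$.*

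These matrices have positive entries. So when $n>|\mathcal X|$, the earlier theorems apply to no nonzero $\mu$ at all.

The proof of Theorem 3.5(a) enlarges the support of $w_L$ one state at a time. Suppose we can produce every vector supported on some set of $k$ states. Appending tokens moves this $k$-dimensional space. Its projection on $k+1$ coordinates is generically a hyperplane, which meets all but two opposite orthants. If $A$ is not $k$-balanced, two choices of tokens miss different pairs of orthants. Together they provide all sign patterns on $k+1$ states, and the last token adjusts the magnitudes. If $A$ is $k$-balanced, the signs $\varepsilon$ give an invariant that no prompt can change. Appendix B contains the full proofs.

### 3.2 Recovering every task with several masks

Additional masks overcome balance, and the prompt then need not depend on the task.

**Theorem 3.7.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $K=\lceil (n-1)/(d-1)\rceil$. Consider prompts of length $K+(K-1)n^2$, consisting of $K$ masks with $n^2$ soft tokens between consecutive masks. For almost every choice of the soft tokens in $(0,1)^n$, every task is solved by a suitable linear head.*

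For $d=n$, the prompt is a single mask, as in the head tuning theorem of [WXM21]. For smaller $d$, each mask supplies $d-1$ nonconstant linear measurements. We show in Appendix C that the intervening tokens make these measurements span all directions.

### 3.3 Lower bounds

**Theorem 3.8.** *The following hold even when the prompt may depend on the task.*

*(a) For all $2\le d\le n$, there are an HMM of emission rank $d$ satisfying Assumptions 3.1 and 3.2 and a task that requires at least $\lceil (n-1)/(d-1)\rceil$ masks, whatever the prompt length.*

*(b) For all $n\ge3$, there is a two-token HMM satisfying both assumptions, with $\kappa(A,2)=n$ and no vanishing minor of $A$, in which some task requires $L\ge n-2$ when one mask is used.*

*(c) There are an HMM satisfying Assumption 3.1, with $n=5$, $d=3$ and singular $A$, and a 2-sparse task that is not solved by any prompt and any function of the outputs at prompt positions.*

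Part (a) matches Theorem 3.7 exactly. Part (b) matches the length bound $3(n-1)$ of Theorem 3.5 up to a constant factor. Both rest on the fact that totally positive matrices cannot increase the number of sign changes of a vector. The proofs are in Appendix C.

## 4 Analysis for memory-augmented Hidden Markov Models

**Data distribution.** A memory $M$ with law $p$ on a finite set $\mathcal M$ is drawn independently of the chain. Given $M=m$ and $H_i=h$, the token $X_i$ has law $W_{:,(m,h)}$. Several memory cells are covered by letting $M$ be their tuple. As in [WXM21], the pretrained model performs message passing on the chain $(M,H_i)$, so embeddings are indexed by pairs $(m,h)$.

**Downstream tasks.** The labels are now $F^\star(x)=\mathbb 1(\mu^\top P[M\mid X_{1:t}=x]\ge0)$ for $\mu\in\mathbb R^{|\mathcal M|}$.

For states $h,h'$, define
$$W_m^{h,h'}=\sum_{s\in[n]}A_{h',s}A_{s,h}\,W_{:,(m,s)}.$$
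Up to normalization, this is the law of a token given the memory and the two neighboring states.

**Assumption 4.1 (Sign separation).** There is $b\in\mathbb R^{|\mathcal X|}$ such that each $m\in\operatorname{supp}\mu$ has states $h_m,h'_m$ with $\mu_m\,b^\top W_m^{h_m,h'_m}>0$.

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 4.1 hold, with $A^g>0$. Then the task is solved with one mask, a linear head, and a prompt of length $g+3$ in which at most three tokens differ from $\mathbf 1$. Moreover, Assumption 4.1 follows from [WXM21, Assumption 4.5] whenever the set $\mathcal H^\star$ in that assumption is nonempty.*

The earlier guarantee [WXM21, Theorem 4.6] uses one prompt token. It requires stationarity and an attention head, and it covers only inputs for which some posterior $P[H_i\mid X_{-i}=x_{-i}]$ is supported on $\mathcal H^\star$. Theorem 4.2 removes all three restrictions, at the cost of a longer prompt.

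Its assumption is also strictly weaker. Take two tokens, and suppose that for each $m$ the first token has probability above $1/2$ for one pair of neighbors and below $1/2$ for another. Then $b=(1,-1)$ works for every $\mu$, while the earlier assumption forces $|\operatorname{supp}\mu|\le2$.

In the proof (Appendix D), two tokens pin the neighbors of the mask to $h_m$ and $h'_m$, which gives each memory value the correct sign. The last token sets the magnitudes and restores the initial law of the chain.

## 5 Conclusion

For ergodic HMMs with invertible transitions, prompt tuning does not need linearly independent emissions. The sparsity guaranteed by one mask is exactly $\kappa(A,d)$, and the worst-case number of masks needed for all tasks is exactly $\lceil (n-1)/(d-1)\rceil$.

Like those of [WXM21], these are existence results for an exact pretrained model. They do not bound the norm of the head or the sensitivity to pretraining error. Singular transition matrices are not classified here, and for them [WXM21, Theorem 3.6] covers cases that Theorem 3.5 does not. We also leave open whether a prompt of constant length suffices for random transitions.

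## References

- [AMG19] R. Alseidi, M. Margaliot, J. Garloff. Discrete-time $k$-positive linear systems. arXiv:1910.08125.
- [Bor76] Z. I. Borevich. A description of the subgroups of the complete linear group that contain the group of diagonal matrices. *Zap. Nauchn. Sem. LOMI* 64, 12–29, 1976.
- [G+25] T. Genewein, L. K. Wenliang, J. Grau-Moya, A. Ruoss, L. Orseau, M. Hutter. Understanding prompt tuning and in-context learning via meta-learning. arXiv:2505.17010.
- [Har53] F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.* 2, 1953.
- [HKM21] K. Hambardzumyan, H. Khachatrian, J. May. WARP: Word-level adversarial reprogramming. ACL 2021.
- [Hum75] J. E. Humphreys. *Linear Algebraic Groups*. Springer, 1975.
- [LHRR22] B. Liu, D. Hsu, P. Ravikumar, A. Risteski. Masked prediction tasks: a parameter identifiability view. arXiv:2202.09305.
- [LLSZ21] J. D. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps: provable self-supervised learning. NeurIPS 2021.
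- [Pin10] A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.
- [PTB24] A. Petrov, P. Torr, A. Bibi. When do prompting and prefix-tuning work? A theory of capabilities and limitations. ICLR 2024.
- [Sch30] I. J. Schoenberg. Über variationsvermindernde lineare Transformationen. *Math. Z.* 32, 1930.
- [SKLV17] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. NeurIPS 2017.
- [SMA21] N. Saunshi, S. Malladi, S. Arora. A mathematical exploration of why language models help solve downstream tasks. ICLR 2021.
- [WCWH23] Y. Wang, J. Chauhan, W. Wang, C.-J. Hsieh. Universality and limitations of prompt tuning. NeurIPS 2023.
- [WXM21] C. Wei, S. M. Xie, T. Ma. Why do pretrained language models help in downstream tasks? An analysis of head and prompt tuning. arXiv:2106.09226.

## A Proofs for Section 3

*Proof of Proposition 3.3.* On the sequence $(u,e(x))$ we have $\beta_L=\beta(x)$ and $a_i=u_i\odot\alpha_i$ for $i\le L$. For every vector $y$,
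$$\langle y,\beta_{i-1}\rangle=\langle u_i\odot Ay,\beta_i\rangle. \tag{A.1}$$
At a mask, $\alpha_i=a_i$, so its contribution to the score is $\langle a_i\odot W^\top b_i,\beta_i\rangle/\langle a_i,\beta_i\rangle$. By repeated use of (A.1), all these denominators equal $\langle a_L,\beta(x)\rangle$, and the numerators sum to $\langle w_L,\beta(x)\rangle$. If the common denominator is zero, each nonnegative vector $a_i\odot\beta_i$ with $i\in I$ is zero, and hence so are the numerators. ∎

The next lemma lets the lower bounds ignore ties and zero entries of the prompt.

**Lemma A.1.** *Suppose that a classifier solves a task. Take finitely many inputs with $\beta(x)>0$, at least one of them labeled 0. Then there is a classifier with the same length and masks, and with all $u_i>0$, such that on these inputs $\langle w_L,\beta(x)\rangle$ is positive for label 1 and negative for label 0.*

*Proof.* Some score is negative, so $a_L\ne0$. Hence the denominators are positive on all the chosen inputs, and the outputs at masks are probability vectors. Adding $\delta\mathbf 1$ to one $b_i$ adds $\delta$ to each of these scores. For small $\delta>0$, all of them then have the required strict signs. Since $w_L$ is continuous in $u$, the signs persist when the zero entries of $u$ are slightly increased. ∎

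## B Proofs for Section 3.1

Assumptions 3.1 and 3.2 are in force in Sections B.1 and B.2. For a block $u=(u_1,\dots,u_\ell)$ of soft tokens, put
$$P(u)=D_{u_\ell}A\cdots D_{u_1}A .$$
By (3.1), appending this block to a prompt multiplies $w_L$ by $P(u)$.

### B.1 Proof of Theorem 3.5(a)

**Lemma B.1.** *Let $\ell=n^2$. If $q$ is a nonzero polynomial in the entries of an $n\times n$ matrix, then $q(P(u))$ is a nonzero polynomial in $u$.*

Form a directed graph on the $k$-subsets of $[n]$, with an edge $S\to T$ when $\det A_{T,S}\ne0$. The sign of an edge is the sign of this minor, and the sign of a walk is the product of the signs of its edges. The Cauchy–Binet formula gives
$$\det P(u)_{T,S}=\sum_{S=S_0\to\cdots\to S_\ell=T}\ \prod_{i=1}^{\ell}\Big(\det A_{S_i,S_{i-1}}\prod_{h\in S_i}u_{i,h}\Big). \tag{B.1}$$
Different walks give different monomials. So this polynomial is nonzero exactly when there is a walk of length $\ell$ from $S$ to $T$.

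Let $\gamma\ge1$ be the least length such that, for every $k$, each ordered pair of $k$-subsets is joined by a walk of exactly that length. Lemma B.1 gives $\gamma\le n^2$, and $\gamma=1$ if no minor of $A$ vanishes. Since $A$ is invertible, every vertex has an incoming and an outgoing edge. Therefore walks of every length $\ell\ge\gamma$ also join all pairs.

Call a set $O\subseteq[n]$ *recoverable at length $L$* if every vector supported on $O$ equals $w_L$ for some classifier of length $L$ with $I=\{1\}$.

**Lemma B.2.** *Suppose that a $k$-set $O$ is recoverable at length $L$ and that $A$ is not $k$-balanced. Then some $(k+1)$-set is recoverable at a length of at most $L+2\gamma+1$.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 3.5(a).* With a mask at position 1, the vector $w_1$ ranges over $\pi_1\odot\mathcal E$ as the head varies. The space $A(\pi_1\odot\mathcal E)$ has dimension $d$, so it projects bijectively onto some set $O$ of $d$ coordinates. Taking $u_2=\mathbf 1_O$ shows that $O$ is recoverable at length 2.

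Apply Lemma B.2 for $k=d,\dots,\kappa-1$ to obtain a recoverable $\kappa$-set $S_0$. Choose a $\kappa$-set $T\supseteq\operatorname{supp}\mu$ and a walk $S_0\to\cdots\to S_\gamma=T$. Appending $\mathbf 1_{S_1},\dots,\mathbf 1_{S_\gamma}$ maps the vectors supported on $S_0$ bijectively onto those supported on $T$. Thus $T$ is recoverable, and we can arrange $w_L=\mu\odot\pi_0$. Proposition 3.3 shows that this solves the task. The length is at most
$$2+(2\gamma+1)(\kappa-d)+\gamma\le(2\gamma+1)(\kappa-d+1). \qquad ∎$$

It remains to prove the two lemmas.

*Proof of Lemma B.1.* We work in $\mathrm{GL}_n(\mathbb C)$ with the Zariski topology. Let $\mathbb T_0$ be the group of invertible diagonal matrices, let $\mathbb T_j=A^j\mathbb T_0A^{-j}$, and let $V_\ell$ be the closure of $\mathbb T_0\mathbb T_1\cdots\mathbb T_{\ell-1}$. As $u$ ranges over complex blocks of length $\ell$ with nonzero entries, $P(u)$ ranges over $\mathbb T_0\cdots\mathbb T_{\ell-1}A^\ell$. It therefore suffices to show that $V_{n^2}=\mathrm{GL}_n(\mathbb C)$.

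The sets $V_\ell$ are irreducible and increasing, with dimensions between $n$ and $n^2$. So $V_\ell=V_{\ell+1}=:V$ for some $\ell\le n^2$. We have $AVA^{-1}\subseteq V_{\ell+1}=V$, and equality follows from irreducibility and equality of dimensions. Since $\mathbb T_0V=V$, conjugation gives $\mathbb T_jV=V$ for all $j$. Taking closures yields $VV\subseteq V$. For $Q\in V$, the inclusion $QV\subseteq V$ is again an equality, so $Q^{-1}\in V$. Thus $V$ is a closed subgroup that contains $\mathbb T_0$ and is normalized by $A$.

Its Lie algebra $\mathfrak g$ contains the diagonal matrices and is stable under conjugation by $\mathbb T_0$. The off-diagonal matrix units $E_{ij}$ have distinct nontrivial characters under this action. Hence $\mathfrak g$ is spanned by the matrix units it contains. It is also closed under multiplication, because $E_{ij}E_{jk}$ equals $[E_{ij},E_{jk}]$ if $i\ne k$ and is diagonal if $i=k$.

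Every $\mathfrak g$-invariant subspace of $\mathbb C^n$ is a coordinate subspace. The matrix $A$ permutes these finitely many invariant subspaces, so arbitrarily large powers of $A$ fix each of them. Large powers of $A$ have positive entries, so the only invariant subspaces are $0$ and $\mathbb C^n$. For each $j$, the subspace $\mathfrak g\mathbf 1_{\{j\}}$ is invariant and nonzero, and therefore equals $\mathbb C^n$. So $\mathfrak g$ contains every $E_{ij}$, and $V=\mathrm{GL}_n(\mathbb C)$. ∎

*Proof of Lemma B.2.* **Step 1: two walks of opposite signs.** Suppose that all closed walks at $O$ of length $2\gamma$ have sign $\sigma_0$, and all those of length $2\gamma+1$ have sign $\sigma_1$. For each $S$, fix walks of length $\gamma$ from $O$ to $S$ and from $S$ to $O$. If the first has sign $\varepsilon(S)$, the second has sign $\sigma_0\varepsilon(S)$. Every edge $S\to T$ then satisfies
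$$\varepsilon(S)\cdot\operatorname{sign}\det A_{T,S}\cdot\sigma_0\varepsilon(T)=\sigma_1 .$$
This makes $A$ $k$-balanced, a contradiction. So for some $\ell\in\{2\gamma,2\gamma+1\}$, there are closed walks at $O$ of length $\ell$ with both signs.

Setting $u_i=\mathbf 1_{S_i}$ in (B.1) isolates the term of one walk. By continuity, $\det P(u)_{O,O}$ takes both signs on the open cube $\Omega=(0,1)^{n\ell}$.

**Step 2: two blocks with different sign patterns.** Let $q(u)=(\det P(u)_{T,O})_T$, where $T$ runs over the $k$-subsets. This vector is nonzero on $\Omega$ because $P(u)$ is invertible. Each coordinate is a nonzero polynomial, so all coordinates are nonzero on a dense subset $\Omega'$ of $\Omega$.

Suppose that the sign vector of $q(u)$ lay in a fixed pair $\{\zeta,-\zeta\}$ for all $u\in\Omega'$. By continuity, $q(\Omega)$ would lie in the union of the two corresponding closed orthants. These meet only at the origin, which the connected set $q(\Omega)$ avoids. So $q(\Omega)$ would lie in one of them, contradicting Step 1.

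Hence there are $u,u'\in\Omega'$ whose sign vectors agree at one $k$-subset and disagree at another. Any two $k$-subsets are connected by exchanges of single elements. We can therefore choose these two subsets so that their union $U$ has $k+1$ elements.

**Step 3: all vectors on $U$.** The column space of $P(u)_{U,O}$ is a hyperplane in $\mathbb R^U$. It has a normal vector with entries $\nu_h=\pm\det P(u)_{U\setminus\{h\},O}\ne0$, where the sign $\pm$ alternates along $U$. Define $\nu'$ from $u'$ in the same way. By Step 2, $\operatorname{sign}\nu\ne\pm\operatorname{sign}\nu'$.

Let $y$ be supported on $U$, and pick $s\in\{\pm1\}^U$ with $s_hy_h\ge0$ for all $h\in U$. After exchanging $u$ and $u'$ if necessary, $s\ne\pm\operatorname{sign}\nu$. The numbers $s_h\nu_h$ then have both signs, so some combination of them with strictly positive coefficients vanishes. Equivalently, there is $v$ supported on $O$ such that $P(u)v$ has the strict signs $s$ on $U$.

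Set $r_h=y_h/(P(u)v)_h\ge0$ on $U$ and $r_h=0$ elsewhere. Choose $c>0$ with $cr\le\mathbf 1$, and replace the last token $u_\ell$ by $cr\odot u_\ell$. The modified block maps $v/c$ to $y$. Appending it to a classifier with $w_L=v/c$ shows that $U$ is recoverable at length $L+\ell$. ∎

### B.2 Proof of Theorem 3.5(b)

Let $k=\kappa<n$, and let $\eta,\varepsilon$ witness $k$-balance. For an $n\times k$ matrix $Y$, write $Y_S$ for its rows in $S$ and put
$$\omega(Y)=(\varepsilon(S)\det Y_S)_S .$$
Call $Y$ *aligned* if $\omega(Y)>0$ or $\omega(Y)<0$. The matrix $C$ with entries $C_{T,S}=\eta\,\varepsilon(T)\varepsilon(S)\det A_{T,S}$ is nonnegative and satisfies $C^\gamma>0$. By Cauchy–Binet,
$$\omega(AY)=\eta\,C\omega(Y),\qquad \omega(A^\top Y)=\eta\,C^\top\omega(Y). \tag{B.2}$$
So alignment is preserved under left multiplication by $A$. It is also preserved by positive diagonal matrices.

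**Step 1: the embedding space.** By (B.2), the first $k$ columns of $A^\gamma$ form an aligned matrix. Its entries are positive, by the definition of $\gamma$ for 1-subsets. Rescale its rows so that the first column is $\mathbf 1$, and then perturb the second column slightly so that its entries are distinct. The resulting matrix $Y$ is still aligned. Let $\mathcal E$ be the span of its first $d$ columns.

We claim that the vectors
$$\psi(f)=A^\top D_{f_1}\cdots A^\top D_{f_n}\mathbf 1,\qquad f=(f_1,\dots,f_n)\in\mathcal E^n,$$
span $\mathbb R^n$. Let $U_0=\mathbb R\mathbf 1$ and $U_{t+1}=\sum_{v\in\mathcal E}A^\top D_vU_t$, so that their span is $U_n$. Since $A^\top\mathbf 1=\mathbf 1$, these spaces increase, and hence $U_n=U_{n+1}$. Taking $v=\mathbf 1$ and using invertibility gives $A^\top U_n=U_n$. It follows that $D_vU_n\subseteq U_n$ for all $v\in\mathcal E$. Thus $U_n$ contains all entrywise powers of a vector with distinct entries, which proves the claim.

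**Step 2: the inputs.** Let $\rho>0$ be a right Perron eigenvector of $C$. By the Perron–Frobenius theorem, the normalized powers of $C^\top$ converge to $\rho'\rho^\top$ for some $\rho'>0$. So by (B.2), if an $n\times k$ matrix $R$ satisfies $\langle\rho,\omega(R)\rangle\ne0$, then $(A^\top)^NR$ is aligned for all large $N$.

We choose $f^{(1)},\dots,f^{(k+1)}\in\mathcal E^n$ such that $Z^0=[\psi(f^{(1)}),\dots,\psi(f^{(k+1)})]$ has a nonzero minor on its first $k+1$ rows, and
$$\langle\rho,\omega(Z^0_{-j})\rangle\ne0\qquad\text{for every } j,$$
where the subscript $-j$ deletes column $j$. To see that this is possible, note that each of these quantities is a nonzero multilinear function of the columns it involves. By Step 1, each is a nonzero polynomial in the $f^{(j)}$. The positive vectors form a nonempty open subset of $\mathcal E$. So all the conditions can be met at once, with every $f^{(j)}_i>0$.

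As rows of $W$, take small positive multiples of the vectors $f^{(j)}_i$, of $\mathbf 1$, and of a basis of $\mathcal E$ consisting of positive vectors. Add one last row so that the rows sum to $\mathbf 1$. This is an emission matrix with row space $\mathcal E$.

Let $x^{(j)}$ consist of $N$ copies of the token for $\mathbf 1$, followed by the tokens for $f^{(j)}_1,\dots,f^{(j)}_n$. The matrix $Z=[\beta(x^{(1)}),\dots,\beta(x^{(k+1)})]$ equals $(A^\top)^NZ^0$ up to positive column scalings. For large $N$, it is positive, has rank $k+1$, and every $Z_{-j}$ is aligned. Let $\delta_j$ be the common sign of the entries of $\omega(Z_{-j})$.

**Step 3: the task.** Of the two sign vectors $\pm((-1)^j\delta_j)_j$, let $s$ be one with a negative entry. Since $Z$ has rank $k+1$, there is a $(k+1)$-sparse $\mu$ with $Z^\top(\mu\odot\pi_0)=s$.

Suppose that a classifier with one mask, at position $i$, solves this task. By Lemma A.1, we obtain one whose prompt is positive and for which $Z^\top w_L$ has the strict signs $s$. By (3.1), $w_L$ lies in the column space of
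$$Y'=D_{u_L}A\cdots D_{u_{i+1}}A\,D_{a_i}Y ,$$
which is aligned because $a_i>0$. Hence $Z^\top w_L$ lies in the column space of the $(k+1)\times k$ matrix $Z^\top Y'$. It is therefore orthogonal to the vector with entries
$$\nu_j=(-1)^j\det(Z_{-j}^\top Y')=(-1)^j\langle\omega(Z_{-j}),\omega(Y')\rangle .$$
But $\nu$ has the strict signs $s$ or $-s$, so this inner product cannot vanish. ∎

### B.3 Proof of Corollary 3.6

Almost surely $A>0$ and no minor of $A$ vanishes. By Theorem 3.5(a), it suffices to bound the probability that $A$ is $k$-balanced for some $2\le k\le n-1$. We use the invariance of the law of $A$ under permutations of its columns.

First let $2\le k\le n-2$. Fix $p$ disjoint pairs of indices, where $p=\lfloor n/2\rfloor$ for even $k$ and $p=\lfloor(n-1)/2\rfloor$ for odd $k$. Then $r=\lfloor k/2\rfloor$ satisfies $1\le r\le p-1$. Condition on $A$, draw independent uniform signs $\xi_1,\dots,\xi_p$, and swap the columns of pair $j$ when $\xi_j=-1$.

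Consider the $k$-sets formed by $r$ pairs, together with a fixed unpaired index if $k$ is odd. The swaps multiply the principal minor on such a set by the product of the corresponding $\xi_j$. For each $j\ge2$, two of these sets differ only by exchanging pair 1 for pair $j$. Balance requires their minors to have the same sign, which determines $\xi_1\xi_j$. So $k$-balance has probability at most $2^{1-p}\le2^{2-n/2}$.

Now let $k=n-1$, and condition on the unordered set of columns. Suppose that some ordering $A$ is $(n-1)$-balanced. By the cofactor formula, $\operatorname{sign}(A^{-1})_{ij}=\theta\delta_i\delta_j$ for some signs $\theta,\delta_1,\dots,\delta_n$. The vector $\delta$ is not constant, since otherwise $A^{-1}A$ would have no zero entry.

Reordering the columns of $A$ permutes the rows of its inverse, giving signs $\theta\delta_{\sigma(i)}\delta_j$ for a permutation $\sigma$. Balance requires the diagonal signs to agree, so $\delta\circ\sigma=\pm\delta$. If $\delta$ has $a$ positive entries, the fraction of such permutations is at most $2/\binom na\le2/n$. A union bound over $k$ finishes the proof. ∎

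## C Proofs for Sections 3.2 and 3.3

### C.1 Proof of Theorem 3.7

Let $P_1,\dots,P_{K-1}$ be the matrices $P(u)$ of the blocks between masks. Put $Q_1=\mathrm{Id}$ and $Q_{j+1}=AP_jQ_j$. At the $j$-th mask, the vector $a_i$ of (3.1) equals $Q_j\pi_1$. Writing $f_j\in\mathcal E$ for the vector $W^\top b_i$ at that mask, we get
$$w_L=\sum_{j=1}^K Q_KQ_j^{-1}\big((Q_j\pi_1)\odot f_j\big). \tag{C.1}$$
This is a linear map from $\mathcal E^K$ to $\mathbb R^n$. Its matrix is polynomial in $P_1,\dots,P_{K-1}$, since $Q_KQ_j^{-1}=AP_{K-1}\cdots AP_j$.

We first show that it is onto for some choice of unrestricted invertible matrices $P_j$. The space $V_1=\pi_1\odot\mathcal E$ has dimension $d$ and contains $\pi_1$. As $1+K(d-1)\ge n$, there are $d$-dimensional spaces $V_2,\dots,V_K$ containing $\pi_1$ with $V_1+\dots+V_K=\mathbb R^n$. For $j\ge2$, choose an invertible $Q_j$ that fixes $\pi_1$ and maps $V_j$ onto $V_1$. Set $P_j=A^{-1}Q_{j+1}Q_j^{-1}$. The range of (C.1) is then $Q_K(V_1+\dots+V_K)=\mathbb R^n$.

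So some $n\times n$ minor of the map is a nonzero polynomial in the $P_j$. Applying Lemma B.1 to one block at a time shows that it is a nonzero polynomial in the soft tokens. Outside its zero set, which has measure zero, the head can achieve $w_L=\mu\odot\pi_0$ for every $\mu$. Proposition 3.3 completes the proof. ∎

### C.2 Proof of Theorem 3.8

Let $\operatorname{var}(y)$ be the number of sign changes of $y$ after deleting its zero entries, with $\operatorname{var}(0)=0$. A matrix is *totally nonnegative* if all its minors are nonnegative. We use two classical facts [Sch30, Pin10]:

- If $R$ is totally nonnegative, then $\operatorname{var}(Ry)\le\operatorname{var}(y)$ for all $y$.
- All minors of the matrix $(\exp(ij))_{i,j\in[n]}$ are positive.

Normalize the columns of the latter matrix to obtain a stochastic matrix $B$ with positive minors. Let $\Pi$ be the permutation matrix exchanging $n-1$ and $n$. We take $A=B$ for part (a), and $A=B\Pi$ with $d=2$ for part (b). In both cases $\pi_0$ is uniform, and Assumptions 3.1 and 3.2 hold.

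The first $n-d+1$ states always emit a token $z$, and state $n$ always emits a token $z'$. Each of the other $d-2$ states emits either $z$ or a token of its own, with equal probabilities. Thus $\mathcal E$ is the $d$-dimensional space of vectors that are constant on the first $n-d+1$ coordinates.

**Lemma C.1.** *Each of these HMMs has a task with the following property. If a classifier solves it, then some classifier with the same length and masks and a positive prompt satisfies $\operatorname{var}(Aw_L)\ge n-1$.*

*Proof.* Let $N=D_{e(z)}A^\top$ and $y=\mathbf 1_{\{n\}}$. In both cases, the last row of $N$ is zero, and its first $n-1$ rows form a matrix with positive minors. We claim that $Y_r=[N^{r-1}y,\dots,Ny,y]$ is totally nonnegative of rank $r$ for $1\le r\le n$.

This is clear for $r=1$. Suppose it holds for some $r<n$. By Cauchy–Binet, $NY_r$ is totally nonnegative and its minor on the first $r$ rows is positive. Its last row is zero, so $Y_{r+1}=[NY_r,y]$ has rank $r+1$. A minor of $Y_{r+1}$ involving the last column is either zero, one, or a minor of $NY_r$. This proves the claim.

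Let $z^jz'$ denote $j$ copies of $z$ followed by $z'$. Then $\beta(z^jz')=A^\top N^jy>0$. For $j=n-1,\dots,0$, these are the columns of the invertible matrix $A^\top Y_n$. So there is a task whose labels alternate along these $n$ inputs. For the classifier given by Lemma A.1, the entries of $Y_n^\top Aw_L$ strictly alternate in sign. Hence
$$n-1=\operatorname{var}(Y_n^\top Aw_L)\le\operatorname{var}(Aw_L). \qquad ∎$$

*Proof of Theorem 3.8(a).* Take the task and classifier of Lemma C.1, and define
$$c_i=\max_{\lambda\in\mathbb R}\operatorname{var}(w_i+\lambda a_i).$$
Then $c_0=0$. If $i$ is not a mask, $w_i+\lambda a_i=D_{u_i}B(w_{i-1}+\lambda a_{i-1})$, so $c_i\le c_{i-1}$.

If $i$ is a mask, write $W^\top b_i=\theta\mathbf 1+f$ with $f$ supported on the last $d-1$ coordinates. Then
$$w_i+\lambda a_i=B\big(w_{i-1}+(\lambda+\theta)a_{i-1}\big)+a_i\odot f .$$
Changing the last $d-1$ coordinates of a vector adds at most $d-1$ sign changes, so $c_i\le c_{i-1}+d-1$. Altogether,
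$$n-1\le\operatorname{var}(Bw_L)\le c_L\le|I|(d-1). \qquad ∎$$

*Proof of Theorem 3.8(b).* No minor of $A=B\Pi$ vanishes. For $2\le k\le n-1$, the principal minor on $\{1,\dots,k\}$ is positive, while the one on $\{n-k+1,\dots,n\}$ is negative. So $\kappa(A,2)=n$.

Take the task and classifier of Lemma C.1, with its mask at position $i$. The vector $W^\top b_i$ is constant on the first $n-1$ coordinates, so $\operatorname{var}(w_i)\le1$. Exchanging the last two coordinates adds at most one sign change. Neither $B$ nor a positive diagonal matrix adds any. Therefore
$$n-1\le\operatorname{var}(Aw_L)\le1+(L-i)+1\le L+1. \qquad ∎$$

*Proof of Theorem 3.8(c).* State 1 moves uniformly to $\{1,2,3\}$. State 2 moves to states 4 and 5 with probabilities $2/3$ and $1/3$, and state 3 does so with probabilities $1/3$ and $2/3$. States 4 and 5 move to state 1. This chain is ergodic, and rows 2 and 3 of $A$ coincide. Let $\pi_0$ be uniform. States 1, 2 and 3 emit $z_0$, state 4 emits $z_1$, and state 5 emits $z_2$.

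The one-token inputs $z_1$ and $z_2$ have likelihood vectors $(0,2,1,0,0)/3$ and $(0,1,2,0,0)/3$. The task $\mu=(0,1,-1,0,0)$ gives them different labels.

Fix any prompt. At position $L$, both outputs are zero if $\alpha_L$ vanishes on $\{2,3\}$, and both are the point mass at $z_0$ otherwise. For both inputs, $\beta_{L-1}=A^\top(u_L\odot\beta(x))$ is a multiple of $\mathbf 1_{\{1\}}$, and the two multiples are either both zero or both positive. Normalization removes this scalar, so the outputs also agree at all earlier positions. No function of these outputs separates the two inputs. ∎

## D Proofs for Section 4

*Proof of Theorem 4.2.* Proposition 3.3 applies to the chain $(M,H_i)$. Its transition matrix acts as $A$ on each block $\{m\}\times[n]$, and its initial law is $p_m\pi_0(h)$. So it suffices to achieve
$$w_L(m,h)=\mu_m\,p_m\,\pi_0(h).$$

Let $b,h_m,h'_m$ be as in Assumption 4.1, and put $\varphi_m=b^\top W_m^{h_m,h'_m}$. Let $u_1$ and $u_3$ be the indicators of $\{(m,h_m):m\in\operatorname{supp}\mu\}$ and $\{(m,h'_m):m\in\operatorname{supp}\mu\}$. Place the mask at position 2, with head $b$. By (3.1), block $m$ of $w_3$ is
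$$p_m\,\pi_1(h_m)\,\varphi_m\,\mathbf 1_{\{h'_m\}}$$
for $m\in\operatorname{supp}\mu$, and the other blocks are zero.

Let $L=g+3$ and $u_i=\mathbf 1$ for $3<i<L$. For $m\in\operatorname{supp}\mu$, set
$$u_L(m,h)=\frac{c\,\mu_m\,\pi_0(h)}{\varphi_m\,\pi_1(h_m)\,(A^g)_{h,h'_m}},$$
and set the other entries to zero. The displayed entries are positive because $\mu_m\varphi_m>0$, and they are at most 1 for small $c>0$. Then $w_L(m,h)=c\,\mu_mp_m\pi_0(h)$, and replacing $b$ by $b/c$ solves the task.

For the last assertion, we recall [WXM21, Assumption 4.5]. It says that the columns $W_{:,(m,h)}$ with $m\in\operatorname{supp}\mu$ and $h\in\mathcal H^\star$ are independent, and that their span meets the span of the columns with $m\in\operatorname{supp}\mu$ and $h\notin\mathcal H^\star$ only in zero. So there is $b$ such that
$$b^\top W_{:,(m,h)}=\mu_m\,\mathbb 1(h\in\mathcal H^\star)\qquad\text{for all } m\in\operatorname{supp}\mu \text{ and all } h.$$
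Choose a state of $\mathcal H^\star$, a predecessor $h$ of it, and a successor $h'$ of it. For every $m\in\operatorname{supp}\mu$,
$$\mu_m\,b^\top W_m^{h,h'}=\mu_m^2\sum_{s\in\mathcal H^\star}A_{h',s}A_{s,h}>0 ,$$
which is Assumption 4.1. ∎
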